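\documentclass[reqno,11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sinf}{\mathbb{S}^\infty}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\rev}{\mathsf{R}}
\newcommand{\kl}{\underline{\kappa}}
\newcommand{\ku}{\overline{\kappa}}
\DeclareMathOperator{\osc}{osc}

\title[Market Making Games beyond Log-concavity]{Macroscopic Market Making Games beyond Log-concavity: Sharp Curvature Thresholds}
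\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In the macroscopic market making game of Guo and Jin, an agent's share of the order flow is a function $\Lambda$ of her distance to the best competing quote. The one-agent theory allows any upper bound below $2$ on the curvature $\kappa=\Lambda\Lambda''/(\Lambda')^2$, while the game has been studied under $\kappa\le1$. For agents with common penalties, we determine exactly which bounds $\kl\le\kappa\le\ku$ guarantee a unique open-loop Nash equilibrium in bounded strategies for all deterministic order flows and penalties. For two players the condition is $\ku<3/2$. For three or more players, the bounds must in addition force $\Lambda$ to be \textit{log-concave} or force it to be \textit{convex}. The positive results extend to all bounded random data for two players, and to random data uniformly close to deterministic ones for any number of players. In the convex case, an explicit \textit{invariant polytope} replaces the $M$-matrix structure. We also characterize the intensities for which the ordering property holds.
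\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}
\noindent This paper asks how the shape of the intensity function affects the price competition between market makers. In the control models that descend from \cite{HS} and \cite{AS}, a quote at distance $x$ from a reference price is executed with intensity $\Lambda(x)$. The general theory of Gu\'eant \cite{Gueant} rests on the condition $\sup\kappa<2$ for the \textit{curvature}
\[
\kappa(x):=\frac{\Lambda(x)\,\Lambda''(x)}{(\Lambda'(x))^2}.
\]
Guo, Jin and Nam \cite{GJN} replaced the discrete orders by continuous flows. Guo and Jin \cite{GJ} then turned this macroscopic model into a game, in which $x$ is the distance to the best quote of the other agents.

For the game, \cite{GJ} assumes that $\kappa$ is bounded below and that $\kappa\le1$, which means that $\Lambda$ is log-concave. Remark 3.3 there describes the change as technical. Under this assumption, and with common penalties, the quotes are ranked by the initial inventories (the \textit{ordering property}), and the equilibrium system has $M$-matrix Jacobians. Global well-posedness is obtained in three cases: for two players; when the two lowest initial inventories coincide and so do the two highest; and for deterministic data without a running penalty. The sequel \cite{GJ2} solves a deterministic Riccati equation of $M$-matrix type, for one trader and two market makers with exponential intensity. Other competition rules are studied in \cite{LZ} and \cite{CX}, and in \cite{BN}, where the shares are linear in the distance to the average quote.

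Log-concavity is a real restriction. It forces at least exponential decay, and so excludes the power-law intensities already considered in \cite{AS}. It is natural to ask how much of the range between $1$ and $2$ survives the competition. We are not aware of earlier work on this question.

\textit{Contribution}: Consider $N$ agents with common penalties and the intensities with $\kl\le\kappa\le\ku$, where $-\infty\le\kl\le1\le\ku<2$. Theorem \ref{main} shows that the game has exactly one equilibrium in bounded strategies, for all such intensities, all deterministic data and all initial inventories, if and only if
\[
\begin{array}{ll}
\ku<3/2, & \text{when } N=2;\\[3pt]
\ku=1,\quad\text{or}\quad \kl\ge0\ \text{ and }\ \ku<3/2, \qquad & \text{when } N\ge3.
\end{array}
\]
With three or more players, the constant $1$ is therefore optimal among upper bounds alone. It jumps to $3/2$ as soon as $\Lambda$ is convex, and no negative lower bound on $\kappa$ gives any improvement. The paper is organized as follows:

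\begin{itemize}
\item Section \ref{s2} sets up the game. Theorem \ref{ordering} gives a necessary and sufficient condition on $\Lambda$ for the ordering property. When it fails, identical agents facing balanced flows have a continuum of equilibria.

\item Section \ref{s3} derives the forward-backward system. Theorem \ref{accretive} shows that, for up to four players, its Jacobians are accretive in a common norm. Section \ref{s4} solves the deterministic Riccati equation with accretive coefficient and builds the decoupling field.

\item Section \ref{s5} proves existence and uniqueness. Theorem \ref{det} treats deterministic data and any $N$. Theorem \ref{twoplayer} allows arbitrary bounded random data in a case that includes $N=2$, and Theorem \ref{noise} allows small noise for any $N$.

\item Section \ref{s6} constructs three equilibria whenever $N\ge3$, $\kl<0$ and $\ku>1$, and completes the classification.
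\end{itemize}

We now explain where the constants come from. If the inventory costs are frozen, the best reply to a competitor's quote has slope $(1-\kappa)/(2-\kappa)$. It is non-negative when $\kappa\le1$ and exceeds $-1$ when $\kappa<3/2$. Curvature conditions and slope bounds of this kind are classical in static oligopoly theory; see \cite{CN} and \cite{Vives}. They account for the two-player threshold, but not for the role of convexity. In the examples of Section \ref{s6}, the game with frozen costs has a unique equilibrium. The multiplicity comes from the inventories, which couple the two sides of the book.

The main work lies in the convex case. The Jacobians then have off-diagonal entries of both signs, so positivity arguments for Riccati equations, as in \cite{FG}, \cite{GJ} and \cite{GJ2}, do not apply. In place of a quadratic Lyapunov function as in \cite{FJS}, we use a norm whose unit ball is the convex hull of $22$ explicit points. Polytopic norms are a known tool for switched linear systems (\cite{BT}, \cite{MP}), and second-order problems with accretive operators in Banach spaces are studied in \cite{PR}. We take from \cite{GJ} the reduction to four players and the use of a matrix Riccati equation to extend the decoupling field of \cite{MWZZ}.

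We make no claim for heterogeneous penalties. For $N\ge3$ and large noise, we only treat the initial inventories described in Theorem \ref{twoplayer}.

\textit{Notation}: Fix $T>0$ and a probability space with an augmented Brownian filtration $(\mathcal F_t)_{t\le T}$. We write $\E_t=\E[\,\cdot\,|\mathcal F_t]$ and use continuous versions of martingales. The space $\Sinf$ consists of the bounded continuous adapted processes, with the essential supremum norm $\|\cdot\|_\infty$. Superscripts on processes label agents or coordinates. A vector $c\in\R^N$ is \textit{ordered} if $c_1\le\dots\le c_N$. The matrix $\rev$ reverses the coordinates, $\mathbf 1=(1,\dots,1)$, and $\osc(c)=\max_ic_i-\min_ic_i$. Two numbers have \textit{the same sign} if both are positive, both are negative, or both are zero.

\section{Market Making Game: Ordering Property}\label{s2}

\noindent We work with the full class of intensities of \cite{Gueant}.

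\begin{assumption}[Intensity]\label{ass1}
The function $\Lambda:\R\to(0,\infty)$ is of class $C^2$, with $\Lambda'<0$, $\lim_{x\to\infty}\Lambda(x)=0$ and $\sup\kappa<2$.
\end{assumption}

\noindent We write $\Lambda\in\boldsymbol\Lambda[\kl,\ku]$ if, in addition, $\kl\le\kappa\le\ku$ on $\R$. Define
\[
m(x):=-\frac{\Lambda(x)}{\Lambda'(x)},\qquad h(x):=x-m(x),\qquad g(x):=x-m(x)+m(-x).
\]
Their derivatives are
\begin{equation}\label{derivs}
m'=\kappa-1,\qquad h'=2-\kappa,\qquad g'(x)=3-\kappa(x)-\kappa(-x).
\end{equation}
Hence $h$ is an increasing $C^1$ diffeomorphism of $\R$. The function $g$ is odd, and $g(x)>h(x)\to\infty$ as $x\to\infty$. Since $m$ is positive on $\R$, the class $\boldsymbol\Lambda[\kl,\ku]$ is empty unless $\kl\le1\le\ku$. Conversely, each positive $C^1$ function $m$ with $\sup m'<1$ arises from the intensity
\begin{equation}\label{fromm}
\Lambda(x)=\exp\Big(-\int_0^x\frac{dy}{m(y)}\Big).
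\end{equation}

\begin{assumption}[Data]\label{ass2}
The order flows $a,b>0$ and the running penalty $\phi\ge0$ are bounded progressively measurable processes. The terminal penalty $A\ge0$ is bounded and $\mathcal F_T$-measurable. The vector $q\in\R^N$ of initial inventories is ordered, and $N\ge2$.
\end{assumption}

\noindent Both assumptions hold throughout. We call $\vartheta=(a,b,\phi,A)$ the \textit{data}. With upper bounds $\bar\phi$ and $\bar A$ for the penalties, put $\bar K_t:=2\bar A+2\bar\phi\,(T-t)$.

A strategy of agent $i$ is a bounded progressively measurable process $\boldsymbol\delta^i=(\delta^{i,a},\delta^{i,b})$, the distances of her ask and bid from the fundamental price. Let $\bar\delta^{i,a}=\min_{j\ne i}\delta^{j,a}$ and $\bar\delta^{i,b}=\min_{j\ne i}\delta^{j,b}$. She sells at rate $v^{i,a}=a\,\Lambda(\delta^{i,a}-\bar\delta^{i,a})$ and buys at rate $v^{i,b}=b\,\Lambda(\delta^{i,b}-\bar\delta^{i,b})$. As in \cite[Section 3]{GJ}, her inventory and objective are
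\begin{gather*}
Q^i_t=q_i+\int_0^t(v^{i,b}_s-v^{i,a}_s)\,ds,\\
J^i(\boldsymbol\delta^i;\boldsymbol\delta^{-i})=\E\Big[\int_0^T\big(\delta^{i,a}_tv^{i,a}_t+\delta^{i,b}_tv^{i,b}_t-\phi_t(Q^i_t)^2\big)\,dt-A\,(Q^i_T)^2\Big].
\end{gather*}

\begin{definition}
A profile $(\boldsymbol\delta^i)_{i=1}^N$ is a (Nash) \textit{equilibrium} if $J^i(\boldsymbol\beta;\boldsymbol\delta^{-i})\le J^i(\boldsymbol\delta^i;\boldsymbol\delta^{-i})$ for all $i$ and all strategies $\boldsymbol\beta$. Profiles that agree $dt\times d\mathbb P$-a.e.\ are identified.
\end{definition}

\noindent No bound on the strategies is prescribed. This corresponds to \cite{GJ} after the removal of the truncation; see Remark 5.5 there. For $X\in\Sinf$, define
\[
\cP[X]_t:=2\,\E_t\Big[A\,X_T+\int_t^T\phi_sX_s\,ds\Big].
\]
The process $P^i:=\cP[Q^i]$ is the marginal inventory cost of agent $i$, the negative of the adjoint process in \cite{GJ}. We call $z\in\R^N$ a \textit{static equilibrium for the costs} $c\in\R^N$ if
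\begin{equation}\label{static}
z_i-c_i=m(x_i)\quad\text{for all }i,\qquad\text{where }x_i:=z_i-\min_{j\ne i}z_j.
\end{equation}
The maximum principle of \cite{GJ} does not need log-concavity, and takes the following form.

\begin{proposition}\label{smp}
A profile is an equilibrium if and only if, $dt\times d\mathbb P$-a.e., the vector $(\delta^{i,b}_t)_i$ is a static equilibrium for $P_t$ and the vector $(\delta^{i,a}_t)_i$ is a static equilibrium for $-P_t$.
\end{proposition}

\begin{proof}
See the appendix.
\end{proof}

\noindent The ordering property turns out to depend on the condition
\begin{equation}\label{O}
g(x)>0\quad\text{for all }x>0.\tag{O}
\end{equation}

\begin{lemma}\label{staticlemma}
An ordered vector $z$ is a static equilibrium for $c$ if and only if
\begin{equation}\label{static2}
z_1=c_1+m(-x_2),\qquad g(x_2)=c_2-c_1,\qquad h(x_j)-h(x_2)=c_j-c_2\quad(j\ge3).
\end{equation}
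Under \eqref{O}, in any static equilibrium and for all $i,j$, the numbers $z_j-z_i$, $x_j-x_i$ and $c_j-c_i$ have the same sign.
\end{lemma}

\begin{proof}
For ordered $z$ we have $x_1=-x_2$, and $x_j=z_j-z_1$ for $j\ge2$. So \eqref{static} reads $z_1=c_1+m(-x_2)$ and $h(x_j)=c_j-z_1$ for $j\ge2$, which is equivalent to \eqref{static2}. For the second claim, relabel the agents so that $z$ is ordered. By \eqref{static2} and \eqref{O}, the three differences for consecutive indices are all positive or all zero. Summing them gives the claim.
\end{proof}

\noindent The next lemma is a version of the sign argument used in \cite{GJN} and \cite{GJ}. It requires no Lipschitz condition.

\begin{lemma}\label{sign}
Let $D_t=D_s-\int_s^tf_u\,du$ on $[s,T]$, where $D_s$ is bounded and $\mathcal F_s$-measurable, and $f$ is a bounded progressively measurable real process. Put $\Pi=\cP[D]$. Suppose $f=\iota\,\Pi$ a.e.\ for some process $\iota$ with values in $[0,\infty)$. Then, almost surely for all $t\in[s,T]$, the value $D_t$ lies between $0$ and $D_s$, and $\Pi_t$ lies between $0$ and $\bar K_tD_t$.
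\end{lemma}

\begin{proof}
Let $\nu$ be the first zero of $D$, with $\nu=T$ if there is none. Integration by parts gives
\[
0=\E\big[1_{\{D_\nu=0\}}D_\nu\Pi_\nu\big]=\E\Big[1_{\{D_\nu=0\}}\Big(2A(D_T)^2+\int_\nu^T\big(2\phi_t(D_t)^2+\iota_t(\Pi_t)^2\big)\,dt\Big)\Big].
\]
Thus $f=0$ after $\nu$, and $D$ is absorbed at zero. On the $\mathcal F_s$-measurable event $\{D_s\ge0\}$ we obtain $D\ge0$, then $\Pi\ge0$ and $f\ge0$. So $D$ is non-increasing there, which gives $\Pi_t\le\bar K_tD_t$. The event $\{D_s\le0\}$ is symmetric.
\end{proof}

An equilibrium has the \textit{ordering property} if $q_i\le q_j$ implies $\delta^{i,b}\le\delta^{j,b}$ and $\delta^{i,a}\ge\delta^{j,a}$ almost everywhere.

\begin{theorem}\label{ordering}
(1) If \eqref{O} holds, every equilibrium has the ordering property, and the vectors $Q_t$ and $P_t$ are ordered for all $t$.

(2) If \eqref{O} fails, $a=b$ and $q_1=\dots=q_N$, then there is a continuum of equilibria without the ordering property.
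\end{theorem}

\begin{proof}
(1) Let $q_i\le q_j$, $D=Q^j-Q^i$ and $\Pi=P^j-P^i$. By Proposition \ref{smp} and Lemma \ref{staticlemma}, both $v^{i,b}-v^{j,b}$ and $v^{j,a}-v^{i,a}$ have the same sign as $\Pi$. Their sum is $-\dot D$, so Lemma \ref{sign} gives $D\ge0$ and $\Pi\ge0$. Lemma \ref{staticlemma} then ranks the quotes.

(2) Since $g(x)\to\infty$, there is $x_*>0$ with $g(x_*)=0$, that is, $m(x_*)-m(-x_*)=x_*$. Let $p=\cP[q_1]$, where $q_1$ is seen as a constant process. Take any progressively measurable process $\ell$ with values in $\{1,\dots,N\}$, and put
\[
\delta^{i,b}_t-p_t=\delta^{i,a}_t+p_t=\begin{cases}m(-x_*),&i=\ell_t,\\ m(x_*),&i\ne\ell_t.\end{cases}
\]
On both sides of the book, the distance to the best competitor is $-x_*$ for agent $\ell_t$ and $x_*$ for the others. Since $a=b$, all inventories are constant and $P^i=p$. By Proposition \ref{smp}, each $\ell$ gives an equilibrium.
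\end{proof}

\begin{example}[Power laws]\label{power}
For $\alpha>1$, let $m(x)=(1+x)/\alpha$ if $x\ge-1/2$, and $m(x)=e^{2x+1}/(2\alpha)$ otherwise. Then \eqref{fromm} gives $\Lambda(x)=(1+x)^{-\alpha}$ on $[-1/2,\infty)$, and $1<\kappa\le1+1/\alpha$ on $\R$. On $[0,1/2]$ we have $g(x)=(1-2/\alpha)x$, so \eqref{O} fails for $\alpha\le2$. For $\alpha>2$, all results of Section \ref{s5} apply.
\end{example}

\section{Forward-Backward System: Accretive Jacobians}\label{s3}

\noindent In this section we assume
\begin{equation}\label{S}
\kappa(x)+\kappa(-x)<3\quad\text{for all }x\in\R.\tag{S}
\end{equation}
By \eqref{derivs}, $g$ is then an increasing $C^1$ diffeomorphism of $\R$, and \eqref{O} holds. Each of the following conditions implies \eqref{S}:
\begin{gather}
\kappa(x)\le1\quad\text{for all }x\le0;\tag{L}\label{L}\\
0\le\kappa(x)<3/2\quad\text{for all }x\in\R.\tag{C}\label{C}
\end{gather}
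For every $c\in\R^N$, ordered or not, define
\begin{equation}\label{xs}
x_2(c)=-x_1(c):=g^{-1}(c_2-c_1),\qquad x_j(c):=h^{-1}\big(h(x_2(c))+c_j-c_2\big)\quad(j\ge3),
\end{equation}
and
\[
\rho(c):=\big(\Lambda(x_i(c))\big)_{i=1}^N,\qquad F_t(c):=a_t\,\rev\,\rho(-\rev c)-b_t\,\rho(c).
\]
These maps are $C^1$ in $c$, so no non-smooth analysis is needed. By \eqref{xs}, for all $c$ and $k<N$,
\begin{equation}\label{signF}
F^{k+1}_t(c)-F^k_t(c)\quad\text{has the same sign as}\quad c_{k+1}-c_k.
\end{equation}

\begin{proposition}\label{fbsde}
Under \eqref{S}, the map from a profile to its inventories is a bijection between the equilibria and the solutions $Q\in\Sinf$ of
\begin{equation}\label{FB}
Q_t=q-\int_0^tF_s(P_s)\,ds,\qquad P=\cP[Q].
\end{equation}
\end{proposition}

\begin{proof}
By Lemma \ref{staticlemma}, an ordered $c$ has exactly one static equilibrium. It is $z_i=c_i+m(x_i(c))$, and its distances to the best competitors are given by \eqref{xs}. In an equilibrium, $P_t$ and $-\rev P_t$ are ordered by Theorem \ref{ordering}. Proposition \ref{smp} then shows that $Q$ determines the quotes and solves \eqref{FB}. Conversely, for a solution of \eqref{FB}, the vector $P_t$ is ordered by \eqref{signF} and Lemma \ref{sign}. The static equilibria for $P_t$ and $-P_t$ form a bounded profile with inventories $Q$. It is an equilibrium by Proposition \ref{smp}.
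\end{proof}

Let $\cV:=\R^N/\R\mathbf 1$, identified with $\R^{N-1}$ through the gaps $p_k=c_{k+1}-c_k$. The ordered vectors correspond to $\R^{N-1}_+$. Since $F_t(c)$ depends only on $p$, we may define $f^k_t(p):=F^{k+1}_t(c)-F^k_t(c)$. With $d_k=q_{k+1}-q_k$, the gaps of $Q$ and $P$ solve
\begin{equation}\label{gap}
D_t=d-\int_0^tf_s(\Pi_s)\,ds,\qquad\Pi=\cP[D].
\end{equation}
A solution of \eqref{gap} determines $Q^1$ by integration. So \eqref{FB} and \eqref{gap} are equivalent.

Put $\cB(c):=-\nabla\rho(c)$. Then $\nabla f_t$ is the operator induced on $\cV$ by
\begin{equation}\label{gradF}
\nabla F_t(c)=b_t\,\cB(c)+a_t\,\rev\,\cB(-\rev c)\,\rev.
\end{equation}
With $x_i=x_i(c)$, we write
\[
L_i:=-\Lambda'(x_i),\qquad\sigma_i:=2-\kappa(x_i),\qquad\tau:=1-\kappa(x_1),\qquad G:=g'(x_2)=\sigma_2+\tau>0.
\]
Differentiating \eqref{xs} in a direction $v\in\R^N$ yields
\begin{equation}\label{B}
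\begin{gathered}
G\,(\cB v)_1=L_1(v_1-v_2),\qquad G\,(\cB v)_2=L_2(v_2-v_1),\\
G\,(\cB v)_j=\frac{L_j}{\sigma_j}\,\big[\sigma_2(v_j-v_1)+\tau\,(v_j-v_2)\big]\quad(j\ge3).
\end{gathered}
\end{equation}
The rows of $\cB$ sum to zero. For $N\ge3$, its off-diagonal entries are all non-positive exactly when $\tau\ge0$; it is then an $M_0$-matrix in the sense of \cite{GJ}. To handle $\tau<0$ we use a more flexible notion.

\begin{definition}
A linear operator $B$ on a finite-dimensional normed space is \textit{accretive} if
\[
\lim_{\varepsilon\downarrow0}\frac{\|I-\varepsilon B\|-1}{\varepsilon}\le0.
\]
\end{definition}

\noindent The limit is the logarithmic norm of $-B$, a sublinear and continuous function of $B$. So the accretive operators form a closed convex cone. The operator $\lambda I-\Sigma$ is accretive whenever $\|\Sigma\|\le\lambda$. For accretive $B$ and $\lambda>0$, the identity $(1+\varepsilon\lambda)v=(I-\varepsilon B)v+\varepsilon(\lambda I+B)v$ gives
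\begin{equation}\label{resolvent}
\|(\lambda I+B)^{-1}\|\le1/\lambda.
\end{equation}

Let $N=4$. Consider the group generated by $v\mapsto-v$, the reversal $\rev$, the exchange of $v_1$ and $v_2$, and the exchange of $v_3$ and $v_4$. Let $\cO\subset\cV$ be the convex hull of the orbits of
\[
(0,0,8,8),\qquad(0,8,0,0),\qquad(0,6,0,6),\qquad(0,9,3,3).
\]
Modulo constants, the orbits consist of the following $11$ points and their negatives:
\begin{gather}
(0,0,8,8),\quad(0,0,8,0),\quad(0,0,0,8),\quad(0,0,6,-3),\quad(0,0,-3,6);\label{list1}\\
(0,8,0,0),\quad(0,8,8,8),\quad(0,9,3,3),\quad(0,9,6,6),\quad(0,6,0,6),\quad(0,6,6,0).\label{list2}
\end{gather}
The set $\cO$ is the unit ball of a norm $\|\cdot\|_\cO$ on $\cV$, for which $\rev$ is an isometry.

\begin{lemma}[Invariant polytope]\label{polytope}
Let $N=4$ and assume \eqref{C}. For every ordered $c$, the operator $\cB(c)$ is accretive on $(\cV,\|\cdot\|_\cO)$.
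\end{lemma}

\begin{proof}
We start with a test for membership in $\cO$. Let $\chi(v)$ be the length of the intersection of the interval between $v_1$ and $v_2$ with the interval between $v_3$ and $v_4$. Modulo constants, $v$ is the integral over $y\in[\min_iv_i,\max_iv_i]$ of the vectors $(1_{\{v_i>y\}})_i$. Such a vector has norm at most $1/8$, unless it separates both $1$ from $2$ and $3$ from $4$. That happens on a set of levels of length $\chi(v)$, and the norm is then at most $1/6$. Therefore
\begin{equation}\label{test}
\osc(v)+\tfrac13\,\chi(v)\le8\quad\Longrightarrow\quad v\in\cO.
\end{equation}
In particular, $\cO$ contains all vectors of oscillation at most $6$.

Call $w$ \textit{inward} at $v\in\cO$ if $v+\varepsilon w\in\cO$ for some $\varepsilon>0$, and hence for all smaller $\varepsilon$. The inward directions at $v$ form a convex cone. It suffices to show that $-\cB v$ is inward at every point $v$ in \eqref{list1} and \eqref{list2}, because then $\|I-\varepsilon\cB\|_\cO\le1$ for small $\varepsilon$.

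Since $c$ is ordered and $\Lambda$ is convex, we have $L_1\ge L_2\ge L_3\ge L_4$. Put $u=v_2-v_1$. For $j=3,4$, put $\lambda_j=L_j/(\sigma_jL_2)$ and $n_j=\sigma_2(v_j-v_1)+\tau(v_j-v_2)$. By \eqref{B},
\begin{equation}\label{split}
-\frac{G}{L_2}\,\cB v=\Big(\frac{L_1}{L_2}-1\Big)(u,0,0,0)+w,\qquad w:=(u,\,-u,\,-\lambda_3n_3,\,-\lambda_4n_4).
\end{equation}
Condition \eqref{C} gives
\[
\lambda_3,\lambda_4\in[0,2],\qquad\sigma_2\in[1/2,2],\qquad\tau\in[-1/2,1].
\]

For $v$ in \eqref{list1}, we have $u=0$ and $n_j=Gv_j$. So $w$ is a non-negative combination of the directions from $v$ to $(0,0,0,v_4)$ and to $(0,0,v_3,0)$. Both points pass the test \eqref{test}.

Now let $v$ be in \eqref{list2}. The point $(v_2,v_2,v_3,v_4)$ has $\chi=0$ and oscillation at most $8$, so the first term in \eqref{split} is inward. It remains to treat $w$. At the first four points, $n_3=n_4=:n$. The following table describes $\tilde v:=v+\varepsilon w$, and each row passes \eqref{test}.
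\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{c|c|c|c|c|c|c}
v & n\in & \varepsilon & (\tilde v_1,\tilde v_2) & \tilde v_3,\tilde v_4\in & \osc(\tilde v)\le & \chi(\tilde v)\le\\ \hline
(0,8,0,0) & [-8,0] & 1/2 & (4,4) & [0,8] & 8 & 0\\
(0,8,0,0) & [0,4] & 1/2 & (4,4) & [-4,0] & 8 & 0\\
(0,8,8,8) & [4,16] & 1/5 & (8/5,32/5) & [8/5,8] & 32/5 & 24/5\\
(0,9,3,3) & [-9/2,9] & 1/9 & (1,8) & [1,4] & 7 & 3\\
(0,9,6,6) & [0,27/2] & 1/6 & (3/2,15/2) & [3/2,6] & 6 & 9/2
\end{array}
\]
At $v=(0,6,0,6)$, we have
\[
w=(6,-6,-6,0)+\big(0,\,0,\,6(1+\lambda_3\tau),\,-6\lambda_4\sigma_2\big).
\]
The first term is inward, since $v+\frac12(6,-6,-6,0)=(3,3,-3,6)$ equals $-(0,0,6,-3)$ modulo constants. The second is inward because $1+\lambda_3\tau\ge0$, so that a small step along it keeps all entries in $[0,6]$. The point $(0,6,6,0)$ is treated by exchanging the indices $3$ and $4$.
\end{proof}

We shall also use that the middle agent of a three-player game can be duplicated. If $F_t(c)=(y_1,y_2,y_3)$ for $N=3$, then \eqref{xs} gives, for any $N\ge4$,
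\begin{equation}\label{dup}
F_t(c_1,c_2,\dots,c_2,c_3)=(y_1,y_2,\dots,y_2,y_3).
\end{equation}

\begin{theorem}\label{accretive}
Let $N\le4$, and assume \eqref{L} or \eqref{C}. There is a norm on $\cV$ for which $\nabla f_t(p)$ is accretive for all $t$ and all $p\in\R_+^{N-1}$.
\end{theorem}

\begin{proof}
For $N=2$, $\nabla f_t(p)$ is a positive number. Under \eqref{L}, an ordered $c$ has $x_1\le0$ and so $\tau\ge0$. By \eqref{gradF} and \eqref{B}, $I-\varepsilon\nabla F_t(c)$ is then a stochastic matrix for small $\varepsilon$, and does not increase the norm $\osc$. Under \eqref{C} with $N=4$, combine \eqref{gradF} with Lemma \ref{polytope}, noting that $-\rev c$ is ordered when $c$ is. For $N=3$, \eqref{dup} identifies $\nabla f_t$ with the restriction of a four-player Jacobian to the invariant subspace $\{v_2=v_3\}$. We restrict $\|\cdot\|_\cO$ to that subspace.
\end{proof}

\begin{remark}
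The norm $\osc$ would not work in Lemma \ref{polytope}. Let $\tau<0$ and $v=(0,1,0,1)$. Then $w_4-w_3=-\lambda_3\tau-\lambda_4\sigma_2$ in \eqref{split}. This is positive for large $c_4$, since $\lambda_4\to0$, so the oscillation increases in the direction $-\cB v$.
\end{remark}

\section{Riccati Equation and Decoupling Field}\label{s4}

\noindent Up to the sign of the unknown, the next equation is the deterministic form of the characteristic equation in \cite[Theorem 5.12]{GJ}.

\begin{theorem}\label{riccati}
Let $\phi$ and $A$ be deterministic. Let $(B_t)_{t\le T}$ be a bounded measurable family of accretive operators on a finite-dimensional normed space. Then
\begin{equation}\label{ric}
\dot K_t=K_tB_tK_t-2\phi_tI,\qquad K_T=2A\,I,
\end{equation}
has a unique solution on $[0,T]$, and $\|K_t\|\le2A+2\int_t^T\phi_s\,ds$.
\end{theorem}

\begin{proof}
For $k>0$, let $\mathcal R_k$ be the set of invertible $K$ such that $K^{-1}-k^{-1}I$ is accretive. By \eqref{resolvent}, its elements have norm at most $k$. We claim that, for $K\in\mathcal R_k$, accretive $\beta$ and $\varphi\ge0$,
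\begin{equation}\label{inv}
(K^{-1}+\beta)^{-1}\in\mathcal R_k,\qquad K+\varphi I\in\mathcal R_{k+\varphi}.
\end{equation}
The first statement follows from \eqref{resolvent} and the cone property. For the second, let $\varphi>0$ and $\Sigma=(I+\varphi K^{-1})^{-1}$. By \eqref{resolvent}, $\|\Sigma\|\le k/(k+\varphi)$. The operator $K+\varphi I=K\Sigma^{-1}$ has inverse $(I-\Sigma)/\varphi$. Hence
\[
(K+\varphi I)^{-1}-\frac{1}{k+\varphi}\,I=\frac1\varphi\Big(\frac{k}{k+\varphi}\,I-\Sigma\Big),
\]
which is accretive.

Take a uniform grid $(t_j)_{j=0}^M$ of mesh $\varepsilon=T/M$. Let $\beta_j$ and $\varphi_j$ be the integrals of $B$ and $2\phi$ over $[t_j,t_{j+1}]$, and define
\[
K^{(M)}=(2A+\varepsilon)I,\qquad K^{(j)}=\big((K^{(j+1)})^{-1}+\beta_j\big)^{-1}+\varphi_jI.
\]
By \eqref{inv}, the recursion is well defined and $\|K^{(j)}\|\le2A+\varepsilon+2\int_{t_j}^T\phi_s\,ds$. The resolvent identity then gives, uniformly in $j$,
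\[
K^{(j)}=K^{(j+1)}-K^{(j+1)}\beta_jK^{(j+1)}+\varphi_jI+O(\varepsilon^2).
\]
The linear interpolations are bounded and uniformly Lipschitz. A subsequence converges uniformly as $M\to\infty$, and the limit solves the integral form of \eqref{ric} with the stated bound. Uniqueness holds because \eqref{ric} is locally Lipschitz.
\end{proof}

We next solve \eqref{gap} in an abstract form. Call $f:[0,T]\times\Omega\times\R^n\to\R^n$ a \textit{gap drift} if:
\begin{itemize}
\item it is progressively measurable, and $C^1$ in the last variable $p$;
\item $f$ and $\nabla f$ are bounded on bounded sets of $p$, uniformly in $(t,\omega)$;
\item $f^k_t(p)$ has the same sign as $p_k$ for every $k$.
\end{itemize}
The function $f$ of Section \ref{s3} is a gap drift by \eqref{signF}.

\begin{theorem}\label{abstract}
Let $f$ be a gap drift and $d\in\R^n_+$. System \eqref{gap} has exactly one solution $D\in\Sinf$ in each of the following cases:
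\begin{itemize}
\item[(i)] $n=1$ and $f_t$ is non-decreasing;
\item[(ii)] $f$, $\phi$ and $A$ are deterministic, and there is a norm on $\R^n$ for which $\nabla f_t(p)$ is accretive for all $t$ and $p\in\R^n_+$.
\end{itemize}
In case (ii) the solution is deterministic.
\end{theorem}

\begin{proof}
Let $\cK=\prod_k[0,d_k]$. Consider \eqref{gap} on $[s,T]$ with an $\mathcal F_s$-measurable initial value $\eta\in\cK$. By Lemma \ref{sign}, every bounded solution satisfies
\begin{equation}\label{apriori}
D_t\in\cK,\qquad0\le\Pi^k_t\le\bar K_tD^k_t.
\end{equation}
Call $s$ \textit{good} if every such $\eta$ gives exactly one bounded solution and if, in case (ii), this solution is $\sigma(\eta)$-measurable. We then write $u_s(\eta):=\Pi_s$. The time $T$ is good. We show that $0$ is good.

\textit{Step 1: Lipschitz estimate.} Let $s$ be good, and let $(D,\Pi)$ and $(D',\Pi')$ start from $\eta$ and $\eta'$. The differences $X=D-D'$ and $Z=\Pi-\Pi'$ satisfy
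\[
\dot X_t=-B_tZ_t,\qquad Z=\cP[X],\qquad B_t:=\int_0^1\nabla f_t(\Pi'_t+yZ_t)\,dy.
\]
In case (i), $B\ge0$, and Lemma \ref{sign} gives $\|Z_t\|\le\bar K_0\|X_t\|$. In case (ii), the path of $X$ is $\mathcal F_s$-measurable, so $\dot Z=-2\phi X$ and $Z_T=2AX_T$. By \eqref{apriori}, $B_t$ is accretive. We can therefore solve \eqref{ric} on $[s,T]$ path by path. The function $U=Z-KX$ satisfies $\dot U=KBU$ and $U_T=0$. Hence $Z=KX$, and again $\|Z_t\|\le\bar K_0\|X_t\|$. With Gronwall's lemma, we obtain in both cases
\begin{equation}\label{lip}
\|u_s(\eta)-u_s(\eta')\|\le\bar K_0\|\eta-\eta'\|,\qquad\sup_{t\in[s,T]}\|D_t-D'_t\|\le C\|\eta-\eta'\|
\end{equation}
almost surely, with $C$ independent of $s$.

\textit{Step 2: extension.} Let $s$ be good, let $r<s$, and let $\eta\in\cK$ be $\mathcal F_r$-measurable. Write $\pi$ for the coordinatewise projection onto $\cK$. For a bounded continuous adapted process $D$ on $[r,s]$, define
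\begin{equation}\label{Gamma}
\hat\Pi_t:=\E_t\Big[u_s(\pi D_s)+2\int_t^s\phi_y\,\pi D_y\,dy\Big],\qquad\Gamma_\eta(D)_t:=\eta-\int_r^tf_y(\hat\Pi_y)\,dy.
\end{equation}
By \eqref{apriori}, $\hat\Pi$ takes values in the compact set $\bar K_0\cK$. By \eqref{lip}, there is thus $\varsigma>0$, independent of $r$, $s$ and $\eta$, such that $\Gamma_\eta$ is $\frac12$-Lipschitz for $\|\cdot\|_\infty$ when $s-r\le\varsigma$.

Let $D$ be its fixed point. Since $\hat\Pi\ge0$, each $D^k$ is non-increasing, and so $\hat\Pi^k_t\le\bar K_t(\pi D_t)^k$. Hence $f^k_t(\hat\Pi_t)=0$ whenever $D^k_t\le0$. It follows that $D^k\ge0$ and $\pi D=D$. Continuing $D$ by the solution that starts from $(s,D_s)$, we obtain a solution on $[r,T]$.

Conversely, any bounded solution on $[r,T]$ satisfies \eqref{apriori} and $\Pi_s=u_s(D_s)$. Its restriction to $[r,s]$ is a fixed point of $\Gamma_\eta$, which proves uniqueness. In case (ii), $\Gamma_\eta$ preserves the closed subspace of $\sigma(\eta)$-measurable processes, so the solution is $\sigma(\eta)$-measurable. Thus $r$ is good, and we reach $0$ in finitely many steps.
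\end{proof}

\section{Market Making Game: Well-posedness}\label{s5}

\noindent We first justify the four-player reduction of \cite{GJ} in our setting.

\begin{lemma}\label{four}
Assume \eqref{S} and $N\ge5$. The equilibria are in bijection with those of the four-player game that has the same data and the initial inventories $(q_1,q_2,q_{N-1},q_N)$.
\end{lemma}

\begin{proof}
By \eqref{xs}, the coordinates $1,2,N-1,N$ of \eqref{FB} form the four-player system. Fix one of its solutions. Let $x^b_t$ and $x^a_t$ be the resulting distances of agent $2$ to her best competitors on the two sides. For $3\le j\le N-2$, the equation for $Q^j-Q^2$ is \eqref{gap} with $n=1$ and
\[
f_t(p)=b_t\Big[\Lambda(x^b_t)-\Lambda\big(h^{-1}(h(x^b_t)+p)\big)\Big]+a_t\Big[\Lambda\big(h^{-1}(h(x^a_t)-p)\big)-\Lambda(x^a_t)\Big].
\]
This is an increasing gap drift. By Theorem \ref{abstract}(i), each $Q^j$ exists and is unique. We conclude by Proposition \ref{fbsde}.
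\end{proof}

\begin{theorem}\label{det}
Assume \eqref{L} or \eqref{C}, and let the data be deterministic. For every $N$ and all initial inventories, the game has exactly one equilibrium, and it is deterministic.
\end{theorem}

\begin{proof}
For $N\le4$, combine Proposition \ref{fbsde} with Theorems \ref{accretive} and \ref{abstract}(ii). For $N\ge5$, apply Lemma \ref{four}. The scalar equations in its proof are then also covered by Theorem \ref{abstract}(ii), so their solutions are deterministic.
\end{proof}

\begin{theorem}\label{twoplayer}
Assume \eqref{S}, and suppose that $q_1,q_2,q_{N-1},q_N$ take at most two distinct values, as is always the case for $N=2$. Then the game has exactly one equilibrium for all data in Assumption \ref{ass2}.
\end{theorem}

\begin{proof}
By Lemma \ref{four} we may take $N\le4$. At most one initial gap, say $d_k$, is non-zero. By Lemma \ref{sign} the other gaps vanish identically, and by \eqref{signF} zero does solve their equations. The remaining equation is scalar. Its drift is $b_t\zeta_k(p)+a_t\zeta_{N-k}(p)$, where
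\[
\zeta_1(p)=\Lambda(-g^{-1}(p))-\Lambda(g^{-1}(p)),\qquad\zeta_j(p)=\Lambda(0)-\Lambda\big(h^{-1}(h(0)+p)\big)\quad(j\ge2).
\]
These functions are increasing, so Theorem \ref{abstract}(i) applies.
\end{proof}

\noindent For general initial inventories, uniqueness is stable under small random perturbations. No restriction on the horizon is needed.

\begin{theorem}\label{noise}
Assume \eqref{L} or \eqref{C}. Fix $N$, the initial inventories, and deterministic data $\vartheta^0$. There is $\varepsilon_0>0$ such that the game has exactly one equilibrium for all data $\vartheta$ in Assumption \ref{ass2} with $\|\vartheta-\vartheta^0\|_\infty\le\varepsilon_0$.
\end{theorem}

\begin{proof}
By Lemma \ref{four} we may take $N\le4$. The superscript $0$ marks objects associated with $\vartheta^0$. In particular, $(D^0,\Pi^0)$ is the deterministic solution of \eqref{gap}.

\textit{Step 1: solutions near $D^0$.} Define
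\[
\Phi(D,\vartheta)_t:=D_t-d+\int_0^tf_s(\cP[D]_s)\,ds,
\]
where $f$ and $\cP$ are built from $\vartheta$. Here $D\in\Sinf$, and $\vartheta$ ranges over the Banach space of bounded data without sign constraints. The expression $\cP[D]$ is bounded and bilinear in $D$ and $(\phi,A)$, the drift $f$ is linear in $(a,b)$, and $\rho$ is $C^1$. Hence $\Phi$ is a $C^1$ map into $\Sinf$.

Let $B_t=\nabla f^0_t(\Pi^0_t)$, which is deterministic and accretive, and let $K$ solve \eqref{ric} for $B$, $\phi^0$ and $A^0$. Given $\xi\in\Sinf$, the equation $\partial_D\Phi(D^0,\vartheta^0)X=\xi$ reads
\[
X_t+\int_0^tB_sZ_s\,ds=\xi_t,\qquad Z=\cP^0[X].
\]
In the variables $V=X-\xi$ and $U=Z-KV$, it is equivalent to
\begin{align*}
dU_t&=(K_tB_tU_t-2\phi^0_t\xi_t)\,dt+dM_t,& U_T&=2A^0\xi_T,\\
dV_t&=-B_t(K_tV_t+U_t)\,dt,& V_0&=0,
\end{align*}
where $M$ is a martingale. The first line is a linear backward equation with a bounded deterministic coefficient, so it has exactly one bounded solution. The second line is then a linear ordinary differential equation. Thus $\partial_D\Phi(D^0,\vartheta^0)$ is bijective. By the implicit function theorem, there is a ball around $D^0$ that contains exactly one zero of $\Phi(\cdot,\vartheta)$ for every $\vartheta$ close enough to $\vartheta^0$.

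\textit{Step 2: every solution is near $D^0$.} Let $\vartheta$ satisfy Assumption \ref{ass2} with $\varepsilon:=\|\vartheta-\vartheta^0\|_\infty\le1$, and let $(D,\Pi)$ be any bounded solution for $\vartheta$. By Lemma \ref{sign}, $D$ takes values in $\cK$, and $\Pi$ is bounded uniformly in $\vartheta$. Take $u$, $\Gamma$ and $\varsigma$ from the proof of Theorem \ref{abstract} for the data $\vartheta^0$. Fix a grid $0=s_0<\dots<s_l=T$ of mesh at most $\varsigma$. Below, $C$ changes from line to line, but does not depend on $\vartheta$ or $D$.

We prove by backward induction that $\|\Pi_{s_j}-u_{s_j}(D_{s_j})\|_\infty\le C\varepsilon$. This is clear for $j=l$. Suppose it holds for $j+1$, and work on $[s_j,s_{j+1}]$ with $\eta=D_{s_j}$. Then $\Pi$ is within $C\varepsilon$ of the process $\hat\Pi$ in \eqref{Gamma}, so $\|D-\Gamma_\eta(D)\|_\infty\le C\varepsilon$. Since $\Gamma_\eta$ is $\frac12$-Lipschitz, $D$ is within $C\varepsilon$ of its fixed point, which is the unperturbed solution started from $(s_j,\eta)$. The claim for $j$ follows from \eqref{Gamma} and \eqref{lip}.

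Comparing this fixed point with $D^0$ through \eqref{lip}, we also get
\[
\sup_{t\in[s_j,s_{j+1}]}\|D_t-D^0_t\|\le C\varepsilon+C\,\|D_{s_j}-D^0_{s_j}\|.
\]
A forward induction gives $\|D-D^0\|_\infty\le C\varepsilon$. For small $\varepsilon$, every solution therefore lies in the ball of Step 1.
\end{proof}

\section{Market Making Game: Multiplicity and Sharp Thresholds}\label{s6}

\noindent We now show that uniqueness can fail if $\kappa$ is allowed to go slightly below $0$ and slightly above $1$. The example has balanced flows and symmetric inventories.

\begin{theorem}\label{three}
Let $N\ge3$, $\kl<0$ and $\ku>1$. There exist $\Lambda\in\boldsymbol\Lambda[\kl,\ku]$ satisfying \eqref{S} and constants $A,d_*>0$ such that the game with
\[
a=b=1/T,\qquad\phi=0,\qquad q=(-d_*,0,\dots,0,d_*)
\]
has at least three deterministic equilibria.
\end{theorem}

\begin{proof}
By \eqref{dup} and Proposition \ref{fbsde}, it suffices to find three deterministic solutions of \eqref{gap} for $N=3$.

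\textit{Step 1: a planar equation.} Suppose \eqref{S} holds. Since $\phi=0$, a deterministic solution has a constant $\Pi=p\in\R^2$, and $D_T=p/(2A)$. Such solutions correspond to the roots of
\[
\Theta(p):=\frac{p}{2A}+\psi(p)+\rev\,\psi(\rev p)=d,
\]
where $\psi=\big(\Lambda(x_1)-\Lambda(x_2),\ \Lambda(x_2)-\Lambda(x_3)\big)$ and the $x_i$ are given by \eqref{xs}. With $\lambda=L_3/\sigma_3$,
\[
\nabla\psi=\frac1G\begin{pmatrix}L_1+L_2&0\\ \sigma_2\lambda-L_2&G\lambda\end{pmatrix}.
\]
At a diagonal point $p=(r,r)$, the matrix $\nabla\Theta$ has eigenvectors $(1,\pm1)$ with eigenvalues $1/(2A)+\mu_\pm$, where
\begin{equation}\label{eig}
G\mu_+=L_1+(G+\sigma_2)\lambda>0,\qquad G\mu_-=L_1+2L_2+\tau\lambda.
\end{equation}

\textit{Step 2: an intensity with $\mu_-<0$.} Fix $\gamma\in(1,1-\kl)$, and put
\[
\theta=\min\{\ku-1,\,1/4\},\qquad y=\frac{1+\gamma}{2+3\gamma}\in(0,1/2).
\]
Choose a $C^1$ function $\omega$, supported in $(-1,0)$, such that
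\[
|\omega|<1,\qquad\omega(-y)=0,\qquad\omega'(-y)=\gamma+\theta,\qquad\kl-1+\gamma\le\omega'\le\gamma+\theta.
\]
This is possible because $\kl-1+\gamma<0$. Indeed, take $\omega'$ symmetric about $-y$, with a narrow spike at $-y$ and shallow negative parts that cancel its integral. For $\epsilon\in(0,1/2)$, let
\[
m(x)=\begin{cases}\gamma(1-x)+\omega(x),&x\le1-\epsilon,\\ \gamma\epsilon\,\exp\big(-(x-1+\epsilon)/\epsilon\big),&x>1-\epsilon.\end{cases}
\]
This function is positive and $C^1$, with $\kl-1\le m'\le\theta$. So \eqref{fromm} defines $\Lambda\in\boldsymbol\Lambda[\kl,\ku]$ with $\kappa\le5/4$, and \eqref{S} holds. On $[0,1-\epsilon]$ we have $\Lambda(x)=(1-x)^{1/\gamma}$.

On $[0,1/2]$, the strictly increasing function $g+h$ does not depend on $\epsilon$. Moreover,
\[
(g+h)(y)=(2+3\gamma)y-\gamma=1,\qquad h(1-\epsilon)=1-(1+\gamma)\epsilon.
\]
For small $\epsilon$ there is thus $y_\epsilon>0$ with $(g+h)(y_\epsilon)=h(1-\epsilon)$, and $y_\epsilon\to y$. Put $r=g(y_\epsilon)>0$. At $p=(r,r)$ we have $x_2=y_\epsilon$ and $x_3=1-\epsilon$. As $\epsilon\to0$, the numbers $L_1$ and $L_2$ stay bounded, while
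\[
\tau=-m'(-y_\epsilon)\to-\theta<0,\qquad\lambda=\frac{\epsilon^{1/\gamma-1}}{\gamma(1+\gamma)}\to\infty.
\]
By \eqref{eig}, $\mu_-<0$ for small $\epsilon$. Fix such an $\epsilon$, and then $A>1/(2|\mu_-|)$. We obtain $\det\nabla\Theta(r,r)<0$.

\textit{Step 3: three roots.} Let $d=(d_*,d_*):=\Theta(r,r)$. By \eqref{signF}, $d_*>0$ and $\langle\Theta(p),p\rangle\ge|p|^2/(2A)$ for all $p\in\R^2$. The linear homotopy from $\Theta$ to $p\mapsto p/(2A)$ therefore avoids $d$ on a large circle. So the Brouwer degree of $\Theta$ at $d$ on a large disc is $1$. The root $(r,r)$ has index $-1$, hence there is another root $p^*$.

Since $\mu_+>0$ at every diagonal point, $\Theta$ is injective on the diagonal. Thus $p^*\ne\rev p^*$. As $\Theta$ commutes with $\rev$, the point $\rev p^*$ is a third root.
\end{proof}

\begin{remark}
All three equilibria have the ordering property. The game is invariant under exchanging bids with asks and reversing the list of agents. The equilibria given by $p^*$ and $\rev p^*$ break this symmetry. In one of them the long agent ends closer to the middle agents than the short agent does, and in the other the reverse is true.
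\end{remark}

We can now state the classification.

\begin{theorem}\label{main}
Let $N\ge2$ and $-\infty\le\kl\le1\le\ku<2$. The following are equivalent:
\begin{itemize}
\item[(a)] for every $\Lambda\in\boldsymbol\Lambda[\kl,\ku]$, all deterministic data and all initial inventories, the $N$-player game has exactly one equilibrium;
\item[(b)] $\ku<3/2$, and at least one of the conditions $N=2$, $\ku=1$, $\kl\ge0$ holds.
\end{itemize}
If (b) holds, there is also exactly one equilibrium for all random data uniformly close enough to given deterministic ones, and for all random data if $N=2$. If (b) fails, some game with $\Lambda\in\boldsymbol\Lambda[\kl,\ku]$ and constant data has at least three equilibria.
\end{theorem}

\begin{proof}
Assume (b), so that \eqref{S} holds. If $N=2$, apply Theorem \ref{twoplayer}. Otherwise $\ku=1$, which gives \eqref{L}, or $\kl\ge0$, which gives \eqref{C}. Then apply Theorems \ref{det} and \ref{noise}.

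Assume that (b) fails. If $\ku\ge3/2$, the class contains the intensity of Example \ref{power} with $\alpha=2$, and Theorem \ref{ordering}(2) gives a continuum of equilibria. Otherwise $N\ge3$, $\ku>1$ and $\kl<0$, and Theorem \ref{three} applies.
\end{proof}

\section{Appendix: Stochastic Maximum Principle}

\noindent For completeness we prove Proposition \ref{smp}, adapting the argument in the appendix of \cite{GJ}.

\begin{proof}[Proof of Proposition \ref{smp}]
Fix a profile and an agent $i$. For $\boldsymbol\beta=(\beta^a,\beta^b)\in\R^2$, let
\[
H_t(\boldsymbol\beta)=a_t\,(\beta^a+P^i_t)\,\Lambda(\beta^a-\bar\delta^{i,a}_t)+b_t\,(\beta^b-P^i_t)\,\Lambda(\beta^b-\bar\delta^{i,b}_t).
\]
Suppose she deviates to a strategy $\boldsymbol\beta$, so that her inventory becomes $Q^i+X$. Since $X_0=0$, Fubini's theorem gives
\[
\E\Big[2A\,Q^i_TX_T+2\int_0^T\phi_tQ^i_tX_t\,dt\Big]=\E\int_0^TP^i_t\,\dot X_t\,dt.
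\]
Expanding the squares in $J^i$, we obtain
\begin{equation}\label{expand}
J^i(\boldsymbol\beta;\boldsymbol\delta^{-i})-J^i(\boldsymbol\delta^i;\boldsymbol\delta^{-i})=\E\int_0^T\big[H_t(\boldsymbol\beta_t)-H_t(\boldsymbol\delta^i_t)\big]\,dt-\E\Big[A(X_T)^2+\int_0^T\phi_t(X_t)^2\,dt\Big].
\end{equation}
For fixed $c$ and $\bar z$, we have
\[
\frac{d}{dz}\big[(z-c)\,\Lambda(z-\bar z)\big]=\Lambda'(z-\bar z)\,\big[z-c-m(z-\bar z)\big].
\]
The last bracket is strictly increasing in $z$, because $\kappa<2$. Its zero is therefore the global maximizer. If \eqref{static} holds on both sides of the book, then $\boldsymbol\delta^i_t$ maximizes $H_t$, and \eqref{expand} is non-positive.

Conversely, in an equilibrium take $\boldsymbol\beta=\boldsymbol\delta^i+\varepsilon\boldsymbol w$, with $\boldsymbol w$ bounded and progressively measurable. The last term of \eqref{expand} is $O(\varepsilon^2)$. Hence $\E\int_0^T\nabla H_t(\boldsymbol\delta^i_t)\cdot\boldsymbol w_t\,dt=0$ for all such $\boldsymbol w$, and $\nabla H_t(\boldsymbol\delta^i_t)=0$ almost everywhere. Since $a,b>0$, this is \eqref{static} on both sides.
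\end{proof}

\end{document}
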